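# Sharp efficiency bounds for composite quantile estimation in varying coefficient partially linear measurement errors models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite quantile estimation in varying coefficient partially linear models whose error-prone covariates are calibrated by an ancillary variable. The response error and the measurement error are independent of each other and of the covariates, and have finite variances and smooth positive densities. One may fit the response and calibration equations separately, or combine them and fit the pooled residual. We prove that, when the quantile levels are spread uniformly on the normal scale, separate fitting is asymptotically at least as efficient as pooling for every such pair of error laws. The lower bound one is best possible, and no other distribution of levels attains it. The proof shows that the asymptotic variance of the normal scores estimator is superadditive under convolution, with equality only for normal laws. We also give a necessary and sufficient condition on the levels for the worst-case efficiency to be positive. It fails for every fixed finite set of levels.

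*Key words and phrases.* Ancillary variables, asymptotic relative efficiency, composite quantile regression, errors-in-variables, normal scores, Stam inequality.

## 1 Introduction

Varying coefficient partially linear models let some effects change smoothly with an index while others remain constant. When some linear covariates are seen only through ancillary variables, the model is

$$Y=\beta^\tau\xi(V)+\theta^\tau W+\alpha_0(U)+\alpha(U)^\tau X+\varepsilon,\qquad \eta=\xi(V)+e. \tag{1.1}$$

Here $\tau$ denotes transposition, $(Y,\eta,V,W,X,U)$ is observed, $U$ and $V$ are scalar, and the functions $\xi,\alpha_0,\alpha$ are unknown. Zhou and Liang (2009) estimated $\gamma=(\beta^\tau,\theta^\tau)^\tau$ by least squares. Zhang, Zhou, Cui and Xu (2018), hereafter ZZCX, calibrated $\xi$ by least squares and then applied composite quantile regression (CQR) at the levels $l/(q+1)$, $l=1,\dots,q$.

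The usual argument for CQR is a bound on its asymptotic relative efficiency (ARE). As $q\to\infty$, the estimator of Zou and Yuan (2008) behaves like the Wilcoxon estimator, whose ARE relative to least squares is at least $0.864$ (Hodges and Lehmann, 1956). Kai, Li and Zou (2011) carried this over to varying coefficient partially linear models. Normal scores raise the bound to one (Chernoff and Savage, 1958). Weights fitted to the error law can do better still (Bradic, Fan and Wang, 2011; Feng et al., 2024), but we consider levels fixed in advance. Remark 5 of ZZCX gives the value $0.864$ for a centered design with $e=0$, and leaves the ARE under measurement error open.

Measurement error brings a second competitor besides least squares. Put $\zeta=-\beta^\tau e$. Then (1.1) gives

$$Y-\beta^\tau\eta-\theta^\tau W-\alpha_0(U)-\alpha(U)^\tau X=\varepsilon+\zeta. \tag{1.2}$$

CQR can be applied to this pooled residual, with $\xi(V)$ serving only as an instrument. Let $R(Z)$ be the variance factor of a method when the error is $Z$. Pooling costs $R(\varepsilon+\zeta)$. Fitting the two equations of (1.1) separately costs up to $R(\varepsilon)+R(\zeta)$. For least squares these are equal. For CQR it is not evident that calibration is worthwhile.

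We determine when it is. Describe a CQR method by a measure $\nu$ on the quantile levels, and let $c(\nu)$ be the worst-case ARE of separate fitting relative to pooling. Under the conditions in the Appendix, we prove the following.

1. Always $c(\nu)\le1$, and $c(\nu)=1$ if and only if the levels are $\Phi(t)$ with $t$ spread uniformly over the real line.
2. $c(\nu)>0$ if and only if $\nu$ has a density satisfying an explicit growth condition.

Thus $c(\nu)=0$ for the levels of ZZCX with any fixed $q$, and $0<c(\nu)<0.957$ for their large-$q$ limit. All efficiencies refer to a fixed distribution as $n\to\infty$.

The first result rests on an inequality that appears to be new. Its closest relatives are the superadditivity of inverse Fisher information (Stam, 1959) and of the variance of Pitman estimators (Kagan, 2002). Both concern estimators tailored to the error law, whereas ours concerns one fixed rank procedure. For Wilcoxon scores, $R$ is a multiple of the Rényi entropy power of order two. That quantity is superadditive only up to a constant factor (Bobkov and Chistyakov, 2015; Ram and Sason, 2016). Jurečková et al. (2016) studied the bias and variance of uncorrected rank estimators under measurement error. Our proof writes each error as a monotone function of a normal variable and rotates the normal variables. This device comes from the transport proofs of Barthe (1998) and Rioul (2017).

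Section 2 defines the estimators and gives their limit laws. Section 3 contains the efficiency bounds, and Section 4 gives examples. Conditions and proofs are in the Appendix.

## 2 Semiparametric composite quantile estimation

### 2.1 Quantile levels

Let $\mathcal F$ be the class of random variables with finite variance and a positive, continuously differentiable density whose derivative is bounded. This class is closed under independent sums. For $Z\in\mathcal F$ with distribution function $F$ and density $f$, put $L_Z(\kappa)=f(F^{-1}(\kappa))$. A density with Lipschitz constant $C$ satisfies

$$f(z)^2\le 2C\min\{F(z),1-F(z)\}, \tag{2.1}$$

because its graph lies above a triangle of height $f(z)$ and base $f(z)/C$ on each side of $z$.

A *level measure* is a nonzero Borel measure $\nu$ on $(0,1)$ with $\int\sqrt{\kappa(1-\kappa)}\,d\nu<\infty$. Define

$$\sigma_\nu^2=\iint(\kappa\wedge\kappa'-\kappa\kappa')\,d\nu\,d\nu,\qquad \mathcal E_\nu(Z)=\int L_Z\,d\nu,\qquad R_\nu(Z)=\frac{\sigma_\nu^2}{\mathcal E_\nu(Z)^2}.$$

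By (2.1), $0<R_\nu(Z)<\infty$ on $\mathcal F$. The value $R_\nu(Z)$ is unchanged if $\nu$ is multiplied by a constant or $Z$ is shifted. Also $R_\nu(tZ)=t^2R_\nu(Z)$ for $t>0$.

Three choices matter here.

- ZZCX use the counting measure on $\{l/(q+1):1\le l\le q\}$.
- Its large-$q$ limit is Lebesgue measure $\nu_{\rm U}$, for which $R_{\rm U}(Z)=\{12(\int f^2)^2\}^{-1}$.
- The *normal levels* $\nu_\Phi$ are the image of Lebesgue measure on $\mathbb R$ under the standard normal distribution function $\Phi$.

Let $G$ be standard normal with density $\phi$, and put

$$s_Z(t)=\frac{d}{dt}F^{-1}(\Phi(t))=\frac{\phi(t)}{L_Z(\Phi(t))}.$$

Since $\sigma^2_{\nu_\Phi}=\operatorname{Var}G=1$, the normal levels give

$$R_\Phi(Z)=\{E[1/s_Z(G)]\}^{-2}. \tag{2.2}$$

This is the asymptotic variance factor of the normal scores estimator.

### 2.2 Covariate calibration

Write $S=(\xi^\tau,W^\tau)^\tau$, $T=(1,X^\tau)^\tau$ and $\alpha_*=(\alpha_0,\alpha^\tau)^\tau$. Define

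$$\Omega(u)=E(TT^\tau|U=u),\qquad \pi(u)=\Omega(u)^{-1}E(TS^\tau|U=u),\qquad A=S-\pi(U)^\tau T,$$

$$\lambda(V)=E(A|V),\qquad D=E(AA^\tau),\qquad \Gamma=E(\lambda\lambda^\tau).$$

Then $E(AT^\tau|U)=0$, $EA=0$ and $0\le\Gamma\le D$.

We use cross-fitted one-step estimators (Schick, 1986; Chernozhukov et al., 2018). Split an independent and identically distributed sample of size $n$ into three equal parts $\mathcal I_1,\mathcal I_2,\mathcal I_3$. Pilot estimators are computed on $\mathcal I_1$. To *smooth* means to take a regressogram with $\lceil n^{1/3}\rceil$ equal bins, set to zero on empty bins and truncated entrywise at $\pm\log n$.

On the first half of $\mathcal I_1$, smooth $\eta$ on $V$ to get $\tilde\xi$, and let $\tilde S=(\tilde\xi^\tau,W^\tau)^\tau$. Smooth $TT^\tau$ on $U$ and raise all eigenvalues to at least $1/\log n$, giving $\tilde\Omega$. Let $\tilde\pi$ and $\tilde g$ be $\tilde\Omega^{-1}$ times the smooths on $U$ of $T(\eta^\tau,W^\tau)$ and $TY$, respectively. Put $\tilde A=\tilde S-\tilde\pi(U)^\tau T$.

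On the second half, smooth $\tilde A$ on $V$ to get $\tilde\lambda$. Let $\tilde D$ be the average of $\tilde A\tilde A^\tau$, and let $\tilde\gamma=(\tilde\beta^\tau,\tilde\theta^\tau)^\tau$ be $\tilde D^{-1}$ times the average of $\tilde A\{Y-\tilde g(U)^\tau T\}$. Put $\tilde\alpha_*=\tilde g-\tilde\pi\tilde\gamma$.

The response, calibration and pooled residuals are

$$r_1=Y-\tilde\gamma^\tau\tilde S-\tilde\alpha_*(U)^\tau T,\qquad r_2=\tilde\beta^\tau\{\tilde\xi(V)-\eta\},\qquad r_0=r_1+r_2.$$

### 2.3 Estimation and asymptotic normality

Choose a level measure $\nu_j$ for each $r_j$. Let $\nu_{j,n}$ be its restriction to $[\epsilon_n,1-\epsilon_n]$, where $\epsilon_n=(\log n)^{-2}$. Let $\hat F_j$ and $\hat c_j(\kappa)$ be the empirical distribution and quantile functions of $r_j$ on $\mathcal I_2$. With $h=n^{-1/4}$, put $\hat f_j(x)=\{\hat F_j(x+h)-\hat F_j(x-h)\}/(2h)$. The normalized composite quantile score is

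$$\hat\psi_j(x)=\frac{\int[\kappa-I\{x\le\hat c_j(\kappa)\}]\,d\nu_{j,n}(\kappa)}{\int\hat f_j(\hat c_j(\kappa))\,d\nu_{j,n}(\kappa)}.$$

Let $\mathbb P_3$ denote the average over $\mathcal I_3$, and form

$$\tilde\gamma+\tilde D^{-1}\mathbb P_3\{\tilde A\hat\psi_1(r_1)+\tilde\lambda\hat\psi_2(r_2)\},\qquad \tilde\gamma+\tilde D^{-1}\mathbb P_3\{\tilde A\hat\psi_0(r_0)\}. \tag{2.3}$$

Averaging over the three cyclic orderings of the parts gives the *calibrated* estimator $\hat\gamma_C$ and the *pooled* estimator $\hat\gamma_P$, respectively. Undefined inverses are set to zero.

**Theorem 1.** *Under conditions (C1)–(C3), $\sqrt n(\hat\gamma_C-\gamma)$ and $\sqrt n(\hat\gamma_P-\gamma)$ converge in law to centered normal vectors with covariance matrices*

$$\Sigma_C=R_{\nu_1}(\varepsilon)D^{-1}+R_{\nu_2}(\zeta)D^{-1}\Gamma D^{-1},\qquad \Sigma_P=R_{\nu_0}(\varepsilon+\zeta)D^{-1}.$$

*If a score $\hat\psi_j$ is replaced by the identity function, the corresponding factor $R_{\nu_j}$ is replaced by the variance.*

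**Remark 1.** Identity scores in both equations give the least-squares covariance

$$\Sigma_{LS}=\sigma_\varepsilon^2D^{-1}+\sigma_\zeta^2D^{-1}\Gamma D^{-1}.$$

Now take the levels $l/(q+1)$ for $r_1$ and the identity for $r_2$. In a centered design, meaning $\pi\equiv0$, this reproduces the covariance in Theorem 5 of ZZCX.

## 3 Efficiency bounds

Let both estimators use the same level measure $\nu$. For $b\ne0$, the ARE of $b^\tau\hat\gamma_C$ relative to $b^\tau\hat\gamma_P$ is

$$\frac{R_\nu(\varepsilon+\zeta)}{R_\nu(\varepsilon)+\varrho R_\nu(\zeta)},\qquad \varrho=\frac{b^\tau D^{-1}\Gamma D^{-1}b}{b^\tau D^{-1}b}\in[0,1]. \tag{3.1}$$

Call a design *basic* if $\xi$ is scalar, $W$ is absent and $V$ is independent of $(U,X)$. Then $A=\lambda=\xi-E\xi$, so $\varrho=1$. Hence the infimum of (3.1) over all designs and error laws is

$$c(\nu)=\inf\frac{R_\nu(Z_1+Z_2)}{R_\nu(Z_1)+R_\nu(Z_2)},$$

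taken over independent $Z_1,Z_2\in\mathcal F$. Two normal variables give the ratio one, so $c(\nu)\le1$.

To measure departure from normality, define

$$\delta(Z)=E\bigl|R_\Phi(Z)^{1/2}/s_Z(G)-1\bigr|.$$

It vanishes exactly when $s_Z$ is constant, that is, when $Z$ is normal.

**Theorem 2.** *Let $Z_1,Z_2\in\mathcal F$ be independent and $Z=Z_1+Z_2$. Let $G_k=\Phi^{-1}(F_{Z_k}(Z_k))$ for $k=1,2$, and $G_0=\Phi^{-1}(F_Z(Z))$.*

*(i) If $a_1,a_2>0$ and $a_1^2+a_2^2=1$, then almost surely*

$$E\{a_1s_{Z_1}(G_1)+a_2s_{Z_2}(G_2)\mid Z\}\le s_Z(G_0). \tag{3.2}$$

*(ii) With $R_k=R_\Phi(Z_k)$,*

$$R_\Phi(Z_1+Z_2)\ge R_1+R_2+\frac{2R_1R_2}{R_1+R_2}\max_{k=1,2}\delta(Z_k)^2. \tag{3.3}$$

*In particular $c(\nu_\Phi)=1$, and $R_\Phi(Z_1+Z_2)=R_1+R_2$ if and only if both summands are normal.*

**Remark 2.** No symmetry or shape constraint is needed. Inequality (3.2) also contains two classical results for laws in $\mathcal F$. Taking expectations gives Tanaka's (1973) convolution inequality for the quadratic transport distance to the normal law. Taking logarithms and using Jensen's inequality gives Shannon's entropy power inequality, because $Z$ has entropy $\frac12\log(2\pi {\rm e})+E\log s_Z(G)$. The bound (3.3) comes from taking reciprocals.

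The normal levels are the only ones with this property, even if different levels are allowed for the three residuals.

**Theorem 3.** *Level measures $\nu_0,\nu_1,\nu_2$ satisfy*

$$R_{\nu_0}(Z_1+Z_2)\ge R_{\nu_1}(Z_1)+R_{\nu_2}(Z_2)$$

*for all independent $Z_1,Z_2\in\mathcal F$ if and only if all three are multiples of $\nu_\Phi$.*

Every other choice of levels therefore loses efficiency by calibrating, for some error laws. The next theorem says when the loss is bounded.

**Theorem 4.** *A level measure $\nu$ has $c(\nu)>0$ if and only if it has a Lebesgue density $w$ for which there are constants $K<\infty$ and $0\le\omega<2$ with*

$$w(\kappa)\le K\,w(u)\max\Bigl\{\frac u\kappa,\frac{1-u}{1-\kappa}\Bigr\}^{\omega}\qquad\text{for all }u,\kappa\in(0,1). \tag{3.4}$$

**Remark 3.** Condition (3.4) says that, up to constant factors, the density of levels does not decrease toward either endpoint and grows more slowly than a power below two. It holds for $\nu_{\rm U}$. It fails for every finite set of levels, and for every measure that omits a tail. For example, levels spread uniformly on $[0.05,0.95]$ have $c(\nu)=0$.

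**Corollary 1.** *Assume (C1)–(C3) and use the normal levels throughout. Then*

$$\Sigma_C\le\Sigma_P\qquad\text{and}\qquad\Sigma_C\le\Sigma_{LS}.$$

*The difference $\Sigma_P-\Sigma_C$ is positive definite unless $\varepsilon$ and $\zeta$ are both normal. No regular estimator has worst-case ARE above one relative to either competitor.*

**Remark 4.** The comparison with least squares is the Chernoff–Savage bound applied to each equation. The comparison with pooling needs Theorem 2. These bounds do not say that normal levels beat uniform levels at every law. The ratio $R_\Phi/R_{\rm U}$ can exceed one, although it never exceeds $6/\pi$ (Hodges and Lehmann, 1961).

## 4 Numerical examples

The values below are analytic.

**Example 1 (the question of ZZCX).** Use $\nu_{\rm U}$ for the response and least squares for the calibration. The Hodges–Lehmann bound is $R_{\rm U}(\varepsilon)\le\frac{125}{108}\sigma_\varepsilon^2$, and it is approached by smoothing the Epanechnikov density. For fixed variances and design, the infimum of the ARE relative to least squares is therefore

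$$\Bigl(1+\frac{17}{108}\cdot\frac{\sigma_\varepsilon^2}{\sigma_\varepsilon^2+\varrho\sigma_\zeta^2}\Bigr)^{-1}\in[0.864,1).$$

With normal levels the infimum is one.

**Example 2 (uniform levels).** Let both errors have density $f(x)=\frac34(1-x^2)_+$, the test case considered by Jaye et al. (2019). Then $(f*f)(x)=\frac3{160}(2-|x|)_+^3(x^2+6|x|+4)$, so $\int f^2=3/5$ and $\int(f*f)^2=167/385$. Adding a small normal variable to each error places it in $\mathcal F$. In the limit,

$$c(\nu_{\rm U})\le\tfrac12(231/167)^2<0.957.$$

Theorem 1 of Ram and Sason (2016) gives $c(\nu_{\rm U})\ge27/32$. We do not determine the exact value.

**Example 3 (least-squares calibration).** Fix $\varepsilon$, and let $\zeta\sim(1-t)N(0,1)+tN(0,t^{-2})$ with $t\downarrow0$. Then $\sigma_\zeta^2\to\infty$, while $R_\nu(\varepsilon+\zeta)$ stays bounded by Lemma A.3. So with least-squares calibration, the worst-case ARE relative to pooling is zero for every choice of levels.

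**Example 4 (the gain is unbounded).** Let each error be a uniform variable on $[-\frac12,\frac12]$ plus an independent $N(0,t^2)$ variable. As $t\downarrow0$, $L_\varepsilon\to1$ pointwise. Since $\nu_\Phi$ has infinite mass, Fatou's lemma gives $R_\Phi(\varepsilon)=R_\Phi(\zeta)\to0$. The density of $\varepsilon+\zeta$ is 1-Lipschitz, so (2.1) keeps $R_\Phi(\varepsilon+\zeta)$ away from zero. Thus (3.1) with normal levels is at least one and has no finite upper bound.

## Appendix

### A.1 Conditions

**(C1)** The errors $\varepsilon$, $e$ and the vector $O=(V,W,X,U)$ are mutually independent. The errors have mean zero and finite second moments. The variables $U,V$ lie in known compact intervals, and $W,X$ are bounded.

**(C2)** The functions $\xi$, $\alpha_*$, $\Omega$, $E(TS^\tau|U=\cdot)$ and $\lambda$ are Lipschitz. The eigenvalues of $\Omega$ are bounded away from zero, and $D$ is nonsingular.

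**(C3)** Both $\varepsilon$ and $\zeta$ belong to $\mathcal F$. For $b$ near $\beta$, the variables $b^\tau e$ have densities with a common Lipschitz constant.

The second part of (C3) follows from the first when $e$ is scalar. These conditions are used only for Theorem 1 and Corollary 1.

### A.2 Preliminary lemmas

Write $\tilde O_P(x_n)$ for $O_P(x_n\log^kn)$ with some fixed $k$. In Lemmas A.1 and A.2 and in Section A.3, $E$ and the $L_2$ norm $\|\cdot\|$ refer to a fresh observation, with estimated quantities held fixed.

**Lemma A.1.** *Under (C1) and (C2), the errors of $\tilde\xi,\tilde A,\tilde\lambda,\tilde\alpha_*$ in $L_2$, and of $\tilde\gamma,\tilde D$, are $\tilde O_P(n^{-1/3})$. Moreover, $\sup|\tilde A|$ and $\sup|\tilde\lambda|$ are $\tilde O_P(1)$.*

**Proof.** Suppose a regression function on a compact interval is Lipschitz and the conditional variance is bounded. Then a regressogram with $\lceil n^{1/3}\rceil$ bins has expected squared $L_2$ error $O(n^{-2/3})$ (Györfi et al., 2002, Theorem 4.3).

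For large $n$, truncation and the eigenvalue floor are projections onto convex sets containing the true values, so they do not increase the error. Products and inverses cost only powers of $\log n$. This handles $\tilde\xi,\tilde\pi,\tilde A$, and also $\tilde g$, whose target is $g=\pi\gamma+\alpha_*$.

Before truncation, $\tilde\lambda$ is the regressogram of $A$ plus that of $\tilde A-A$. By Jensen's inequality within each bin, the expected squared norm of the latter, given the first half of $\mathcal I_1$, is at most $\|\tilde A-A\|^2$.

Finally, $Y-g(U)^\tau T=A^\tau\gamma+\varepsilon$. The Cauchy–Schwarz and Markov inequalities now give the rates for $\tilde D$ and $\tilde\gamma$, and hence for $\tilde\alpha_*$. The supremum bounds hold by construction. □

**Lemma A.2.** *Let $r=Z_n+\Delta$, where $Z_n$ is a centered function of $(\varepsilon,e)$ and $\Delta$ is a function of $O$. Let $B$ be a bounded centered function of $O$, and let $\tilde B$ be a function of $O$. The functions $Z_n,\Delta,\tilde B$ may depend on $\mathcal I_1$. Assume that*

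- *$\|Z_n-Z\|=o_P(1)$ for a fixed function $Z\in\mathcal F$ of $(\varepsilon,e)$;*
- *with probability tending to one, $Z_n$ has a density $f_n$ with a fixed Lipschitz constant;*
- *$\|\Delta\|+\|\tilde B-B\|=\tilde O_P(n^{-1/3})$ and $\sup|\tilde B|=\tilde O_P(1)$.*

*Build $\hat\psi$ from $r$ and $\nu$ as in Section 2.3. Then*

$$\mathbb P_3\tilde B\hat\psi(r)=\mathbb P_3B\psi(Z)+E(B\Delta)+o_P(n^{-1/2}), \tag{A.1}$$

*where $\psi(z)=\mathcal E_\nu(Z)^{-1}\int[\kappa-I\{F_Z(z)\le\kappa\}]\,d\nu$. The variable $\psi(Z)$ has mean zero and variance $R_\nu(Z)$. Also, (A.1) holds with $\hat\psi$ and $\psi$ both replaced by the identity.*

**Proof.** Let $F_n$ be the distribution function of $Z_n$, and let $\nu_n$ be the restriction of $\nu$. The total mass of $\nu_n$ is $O(\log n)$.

The distribution function and density of $r$ differ uniformly from $F_n$ and $f_n$ by $O(\|\Delta\|)$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives

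$$\sup_\kappa|F_n(\hat c(\kappa))-\kappa|=\tilde O_P(n^{-1/3}),\qquad \sup_x|\hat f(x)-f_n(x)|=O_P(n^{-1/4}). \tag{A.2}$$

The common Lipschitz constant and convergence in law imply that $f_n\to f_Z$ uniformly in probability. Also $\hat c(\kappa)\to F_Z^{-1}(\kappa)$ in probability.

By (2.1) and (A.2), with probability tending to one, both

$$f_n(\hat c(\kappa))\qquad\text{and}\qquad\bigl\|I\{r\le\hat c(\kappa)\}-I\{Z\le F_Z^{-1}(\kappa)\}\bigr\|$$

are at most a constant times $\sqrt{\kappa(1-\kappa)}$ on $[\epsilon_n,1-\epsilon_n]$. They converge to $L_Z(\kappa)$ and zero, respectively.

Apply dominated convergence along almost surely convergent subsequences. It shows that the denominator of $\hat\psi$ tends to $\mathcal E_\nu(Z)$. With Minkowski's inequality, it also gives $\|\hat\psi(r)-\psi(Z)\|=o_P(1)$. Since $\sup|\hat\psi|=O_P(\log n)$, we obtain

$$\|\tilde B\hat\psi(r)-B\psi(Z)\|=o_P(1). \tag{A.3}$$

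Expanding $F_n(\hat c(\kappa)-\Delta)$ about $\hat c(\kappa)$ and using (A.2) gives

$$E\{\hat\psi(r)|O\}=\mu_n+\rho_n\Delta+O_P(\log n)\Delta^2,$$

with $\mu_n=\tilde O_P(n^{-1/3})$ and $\rho_n=1+\tilde O_P(n^{-1/4})$. Because $EB=0$,

$$E\{\tilde B\hat\psi(r)\}=E(B\Delta)+\tilde O_P(n^{-7/12}).$$

Together with (A.3), Chebyshev's inequality conditional on $\mathcal I_1\cup\mathcal I_2$ proves (A.1).

For the identity, (A.3) follows from independence of $Z_n$ and $O$, and $E(r|O)=\Delta$ exactly. The same argument applies. □

**Lemma A.3.** *(i) Suppose $Z_m,Z\in\mathcal F$ and the densities of $Z_m$ converge uniformly to that of $Z$. Then $\mathcal E_\nu(Z)\le\liminf\mathcal E_\nu(Z_m)$.*

*(ii) Let $\chi\ge0$ be smooth on $[0,1]$ with $\chi(0)=\chi(1)=0$, and let $t>0$. Then $\chi(\kappa)+t\kappa(1-\kappa)$ equals $L_Z(\kappa)$ for some $Z\in\mathcal F$.*

**Proof.** In (i), the quantiles converge, so $L_{Z_m}\to L_Z$ pointwise and Fatou's lemma applies.

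In (ii), call the given function $L$ and solve $F'=L(F)$ with any initial value in $(0,1)$. Since $L(\kappa)$ is comparable to $\kappa(1-\kappa)$, the solution is a distribution function with positive density and exponential tails. Its second derivative $L'(F)L(F)$ is bounded and continuous. □

### A.3 Proof of Theorem 1

We have $r_1=\varepsilon+\Delta_1$ and $r_2=-\tilde\beta^\tau e+\Delta_2$, where

$$\Delta_2=\tilde\beta^\tau(\tilde\xi-\xi),\qquad \Delta_1+\Delta_2=(\gamma-\tilde\gamma)^\tau S+(\alpha_*-\tilde\alpha_*)^\tau T.$$

By Lemma A.1 and (C3), Lemma A.2 applies to $(r_1,\tilde A)$, $(r_2,\tilde\lambda)$ and $(r_0,\tilde A)$.

Since $\Delta_2$ is a function of $V$, we have $E(\lambda\Delta_2)=E(A\Delta_2)$. Thus, for both estimators in (2.3), the drift terms in (A.1) add up to

$$E\{A(\Delta_1+\Delta_2)\}=D(\gamma-\tilde\gamma).$$

Also $(I-\tilde D^{-1}D)(\tilde\gamma-\gamma)=\tilde O_P(n^{-2/3})$. Averaging over the three orderings gives

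$$\hat\gamma_C-\gamma=\frac{D^{-1}}n\sum_{i=1}^n\{A_i\psi_1(\varepsilon_i)+\lambda(V_i)\psi_2(\zeta_i)\}+o_P(n^{-1/2}),$$

$$\hat\gamma_P-\gamma=\frac{D^{-1}}n\sum_{i=1}^nA_i\psi_0(\varepsilon_i+\zeta_i)+o_P(n^{-1/2}).$$

The central limit theorem and (C1) complete the proof. □

### A.4 Proof of Theorem 2

*Step 1.* The variables $G_0,G_1,G_2$ are standard normal, and $G_1,G_2$ are independent. Write $Z_k=Q_k(G_k)$ and $Z=Q_0(G_0)$. Each $Q_k$ is increasing and continuously differentiable, with derivative $s_k$, the corresponding function from Section 2.1. Put

$$H=a_1G_1+a_2G_2,\qquad M=a_1s_1(G_1)+a_2s_2(G_2).$$

Then $H$ is standard normal.

Among events of a given probability, an upper tail of $H$ maximizes the integral of $H$. The event $\{Z>z\}$ is an upper tail of $G_0$, which has the same law as $H$. Therefore

$$E[H\,I\{Z>z\}]\le E[G_0I\{Z>z\}]\qquad\text{for every }z. \tag{A.4}$$

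Let $g\ge0$ be continuous with compact support, and let $\bar g(z)=\int_{-\infty}^zg$. Integrating (A.4) against $g(z)\,dz$ gives $E\{H\bar g(Z)\}\le E\{G_0\bar g(Z)\}$.

The function $\bar g(Q_1(t_1)+Q_2(t_2))$ is bounded, continuously differentiable and nondecreasing in each argument. The same is true of $\bar g(Q_0(t))$. Gaussian integration by parts yields

$$E\{H\bar g(Z)\}=E\{g(Z)M\},\qquad E\{G_0\bar g(Z)\}=E\{g(Z)s_0(G_0)\}.$$

Hence $E\{g(Z)M\}\le E\{g(Z)s_0(G_0)\}$ for every such $g$. Since $s_0(G_0)$ is a continuous function of $Z$, this proves (3.2).

*Step 2.* By (2.2), (3.2) and conditional Jensen's inequality,

$$R_\Phi(Z)^{-1/2}=E\frac1{s_0(G_0)}\le E\frac1{E(M|Z)}\le E\frac1M. \tag{A.5}$$

Choose $m^2=R_1+R_2$ and $a_k^2=R_k/m^2$, and put $u_k=R_k^{1/2}/s_k(G_k)$. The variables $u_1,u_2$ are independent and positive, with mean one. Moreover $M=m(a_1^2/u_1+a_2^2/u_2)$, so

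$$\frac mM=\frac{u_1u_2}{a_1^2u_2+a_2^2u_1}=a_1^2u_1+a_2^2u_2-\frac{a_1^2a_2^2(u_1-u_2)^2}{a_1^2u_2+a_2^2u_1}.$$

The last denominator has mean one. The Cauchy–Schwarz inequality gives

$$0<E(m/M)\le1-x,\qquad x=a_1^2a_2^2(E|u_1-u_2|)^2.$$

By independence and Jensen's inequality, $E|u_1-u_2|\ge E|u_k-1|=\delta(Z_k)$ for each $k$. Now (A.5) gives

$$R_\Phi(Z)\ge m^2(1-x)^{-2}\ge m^2(1+2x),$$

which implies (3.3).

If $R_\Phi(Z)=R_1+R_2$, then $\delta(Z_1)=\delta(Z_2)=0$, so both summands are normal. Conversely, $R_\Phi$ equals the variance on normal laws. □

### A.5 Proof of Theorem 3

Sufficiency is Theorem 2. For necessity, normalize so that each $\sigma_{\nu_j}=1$.

*Step 1: the three measures coincide.* Take $Z_2=tG$ and let $t\downarrow0$. Lemma A.3(i) gives $\mathcal E_{\nu_0}(Z_1)\le\mathcal E_{\nu_1}(Z_1)$ for all $Z_1\in\mathcal F$. By Lemma A.3(ii), with its parameter $t$ tending to zero, $\int\chi\,d\nu_0\le\int\chi\,d\nu_1$ for every nonnegative $\chi\in C_c^\infty(0,1)$. Thus $\nu_0\le\nu_1$.

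The kernel $\kappa\wedge\kappa'-\kappa\kappa'$ is strictly positive on $(0,1)^2$, and $\sigma_{\nu_0}=\sigma_{\nu_1}$. Hence $\nu_0=\nu_1$. Likewise $\nu_0=\nu_2$. Call the common measure $\nu$.

*Step 2: the normal law is least favorable.* Let $Z\in\mathcal F$ have mean zero and variance one. Let $Z^{(m)}$ be $m^{-1/2}$ times a sum of $m$ independent copies. Superadditivity gives $\mathcal E_\nu(Z^{(m)})\le\mathcal E_\nu(Z)$.

For a bounded density with finite variance, the densities of $Z^{(m)}$ converge uniformly to $\phi$, by Gnedenko's local limit theorem (Petrov, 1975, Chapter VII). Lemma A.3(i) and rescaling give

$$\mathcal E_\nu(G)\le\mathcal E_\nu(Z)\sqrt{\operatorname{Var}Z}\qquad\text{for all }Z\in\mathcal F. \tag{A.6}$$

*Step 3: first variation.* Let $\bar\nu$ be the image of $\nu$ under $\Phi^{-1}$. Take $Z=G+tg(G)$ with $g'\in C_c^\infty(\mathbb R)$. For small $|t|$, this variable belongs to $\mathcal F$, and

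$$\mathcal E_\nu(Z)=\int\frac{\phi}{1+tg'}\,d\bar\nu,\qquad \sqrt{\operatorname{Var}Z}=1+t\int g'\phi\,dx+O(t^2).$$

By (A.6), the product of these two quantities has a minimum at $t=0$. Differentiating there gives

$$\int g'\phi\,d\bar\nu=\mathcal E_\nu(G)\int g'\phi\,dx.$$

As $g'\phi$ ranges over $C_c^\infty(\mathbb R)$, the measure $\bar\nu$ is a multiple of Lebesgue measure. □

### A.6 Proof of Theorem 4

*Sufficiency.* Let $F,F_1,F_2$ be the distribution functions of $Z_1+Z_2$, $Z_1$ and $Z_2$, with densities $f,f_1,f_2$. For all $z,y$, independence gives

$$F(z)\ge F_1(z-y)F_2(y),\qquad 1-F(z)\ge\{1-F_1(z-y)\}\{1-F_2(y)\}.$$

Apply (3.4) with $\kappa=F(z)$ and $u=F_1(z-y)$ inside the convolution integral. This gives

$$f\sqrt{w(F)}\le\sqrt K\,\bigl(f_1\sqrt{w(F_1)}\bigr)*\bigl(f_2\min\{F_2,1-F_2\}^{-\omega/2}\bigr).$$

The last factor has integral $J=\int_0^1\min\{v,1-v\}^{-\omega/2}dv$, which is finite because $\omega<2$. Since $\mathcal E_\nu(Z_1+Z_2)=\int f^2w(F)$, Young's inequality gives

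$$\mathcal E_\nu(Z_1+Z_2)\le KJ^2\mathcal E_\nu(Z_1).$$

The same bound holds with $Z_2$ on the right. Hence $c(\nu)\ge(2K^2J^4)^{-1}$.

*Necessity.* Suppose $c(\nu)>0$, and put $C=c(\nu)^{-1/2}$. Then

$$\mathcal E_\nu(Z_1+Z_2)\le C\,\mathcal E_\nu(Z_1). \tag{A.7}$$

By Lemma A.3(i), this extends to finitely supported $Z_2$: add a small normal variable and let its variance tend to zero.

*Step 1: an inequality for intervals.* Let $I=(b_0,b_1)\subset(0,1)$ be cut into consecutive open intervals $I_1,\dots,I_N$. Put $p_j=|I_j|/|I|$, and let $\varphi_j:I\to I_j$ be the increasing affine bijection. We claim that

$$\sum_jp_j\,\nu(\varphi_j(B))\le C\nu(B)\qquad\text{for every open interval }B\subset I. \tag{A.8}$$

Let $\chi$ be smooth on $[0,1]$, positive on $I$ and zero elsewhere. For $t\ge0$, let $F_t$ solve

$$F_t'=\chi(F_t)+tF_t(1-F_t),\qquad F_t(0)=(b_0+b_1)/2.$$

For $t>0$, it is the distribution function of some $Z_1\in\mathcal F$, as in Lemma A.3(ii). The function $F_0$ increases strictly from $b_0$ to $b_1$. As $t\downarrow0$, $F_t$ and $F_t'$ converge locally uniformly to $F_0$ and $F_0'$.

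Let $Z_2=jM$ with probability $p_j$, and put

$$H_{t,M}(z)=\sum_jp_jF_t(z-jM),\qquad L_{t,M}=H'_{t,M}\circ H_{t,M}^{-1}.$$

For $t>0$, $H_{t,M}$ is the distribution function of $Z_1+Z_2$. As $t\downarrow0$, $L_{t,M}\to L_{0,M}$ pointwise on $I$. So (A.7) and Fatou's lemma give $\int_IL_{0,M}\,d\nu\le C\int\chi\,d\nu$.

As $M\to\infty$, locally uniformly in $x$,

$$H_{0,M}(jM+x)\to\varphi_j(F_0(x)),\qquad H'_{0,M}(jM+x)\to p_j\chi(F_0(x)).$$

Hence $L_{0,M}(\varphi_j(u))\to p_j\chi(u)$ for $u\in I$. A second use of Fatou's lemma gives

$$\sum_jp_j\int_{I_j}\chi\circ\varphi_j^{-1}\,d\nu\le C\int\chi\,d\nu.$$

This extends to every nonnegative $\chi\in C_c^\infty(I)$, by adding a vanishing multiple of a function of the kind just considered. Monotone convergence then proves (A.8).

*Step 2: the exponent two.* Define

$$w(u)=\limsup_{x\downarrow0}\frac{\nu((u-x,u+x))}{2x}.$$

Given $u,\kappa\in(0,1)$, let $p=\min\{\kappa/u,(1-\kappa)/(1-u)\}$. The interval $(\kappa-pu,\kappa+p(1-u))$ lies in $(0,1)$ and has length $p$. Its affine map from $I=(0,1)$ sends $u$ to $\kappa$. Apply (A.8) to $B=(u-x,u+x)$, keep only this interval, and let $x\downarrow0$. We get

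$$p^2w(\kappa)\le Cw(u). \tag{A.9}$$

The function $w$ is finite almost everywhere, so by (A.9) it is finite everywhere. A singular measure has infinite symmetric derivative almost everywhere with respect to itself (Rudin, 1987, Theorem 7.15). Hence $\nu$ has no singular part, and $w$ is its density.

Since $\nu\ne0$, (A.9) also shows that $w$ is positive everywhere. It further shows that values of $w$ at points of $(0,\frac12]$ within a factor two of each other are comparable, with a uniform constant.

*Step 3: improving the exponent.* Fix $k\ge1$. In (A.8), take $I=(0,2^{-k})$ and let $B$ be its upper half. Cut $I$ at the points $2^{-k-j}$, $1\le j\le N$.

The piece $(2^{-k-j},2^{1-k-j})$ has relative length $2^{-j}$. The image of $B$ in it has measure comparable to $2^{-k-j}w(2^{-k-j})$. Put $m_k=4^{-k}w(2^{-k})$ and let $N\to\infty$. Then

$$\sum_{j>k}m_j\le C'm_k$$

for a constant $C'\ge1$ that does not depend on $k$.

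The tail sums $t_k=\sum_{j\ge k}m_j$ therefore satisfy $t_k\le(1+C')m_k$ and $t_{k+1}\le\vartheta t_k$, where $\vartheta=C'/(1+C')$. So $m_j\le(1+C')\vartheta^{j-k}m_k$ for $j\ge k$. With $\omega=\log_2(4\vartheta)\in[1,2)$, this gives, for a constant $K$,

$$w(\kappa)\le K\,w(u)(u/\kappa)^\omega\qquad(0<\kappa\le u\le\tfrac12).$$

If $\kappa\le\frac12<u$, combine this bound at the point $\frac12$ with $w(\frac12)\le4Cw(u)$, which follows from (A.9). If $\frac12<\kappa\le u$, then (A.9) gives $w(\kappa)\le4Cw(u)$ directly.

This proves (3.4) for $\kappa\le u$, after enlarging $K$. The case $\kappa>u$ follows by the same argument at the endpoint one, using the larger of the two exponents. □

### A.7 Proof of Corollary 1

Since $\Gamma\le D$, we have $\Sigma_C\le\{R_\Phi(\varepsilon)+R_\Phi(\zeta)\}D^{-1}$. Theorem 2 gives both assertions about $\Sigma_P$.

Next, Jensen's inequality, Gaussian integration by parts and the Cauchy–Schwarz inequality give

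$$R_\Phi(Z)^{1/2}\le Es_Z(G)=E\{G\,F_Z^{-1}(\Phi(G))\}\le\sqrt{\operatorname{Var}Z}.$$

This is the Chernoff–Savage bound, argued as in Gastwirth and Wolff (1968). It yields $\Sigma_C\le\Sigma_{LS}$.

For the last assertion, take a basic design with normal errors. There all three variances equal $(\sigma_\varepsilon^2+\sigma_\zeta^2)/D$. Consider the parametric submodel

$$\beta_t=\beta+t,\qquad \xi_t=\xi-tkA,\qquad \alpha_{0,t}=\alpha_0-tE\xi,\qquad k=\frac{\beta\sigma_e^2}{\sigma_\varepsilon^2+\sigma_\zeta^2}.$$

At $t=0$, the conditional means of $Y$ and $\eta$ have derivatives $(1-k\beta)A$ and $-kA$. The Fisher information is therefore

$$D\Bigl\{\frac{(1-k\beta)^2}{\sigma_\varepsilon^2}+\frac{k^2}{\sigma_e^2}\Bigr\}=\frac D{\sigma_\varepsilon^2+\sigma_\zeta^2}.$$

By the convolution theorem (van der Vaart, 1998, Theorem 8.8), no regular estimator has asymptotic variance below the inverse of this information. □
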